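# Nearest-neighbour matching beyond first-order bias: lower bounds and a characterisation of the source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under covariate shift, the bias of $k$-nearest-neighbour matching is at most of order $(k/n)^{1/s}$, where $s$ is the intrinsic dimension of the source. Viel (2026) gave sufficient conditions for a smaller bias. We determine how far such conditions can be relaxed. We consider sources without distance ties whose balls of radius $r$ have mass comparable to $r^s$, and take the worst case over smooth regression functions and targets with bounded importance. If $s$ is not an integer, the first order is exact for every norm and all small $k/n$. For the Euclidean norm and fixed $k$, no unrectifiable source gains a factor $(\ln n)^{1+\varepsilon}$, although some gain $\ln n$. If moreover the volume bounds are uniform on a compact support and $s\ge2$, the bias is $O(n^{-(1+\alpha)/s})$, $0<\alpha<1$, if and only if $s$ is an integer and an explicit modulus of flatness is $O(r^\alpha)$. In full dimension this extends to $\alpha=1$, where the condition is that the density has bounded variation. Within this class we identify the sources for which matching has the parametric rate, apart from one endpoint when $s=4$ is smaller than the ambient dimension.

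## I. Introduction

We consider the estimation of $e=\int g\,dQ$ from a labelled sample $(X_i,Y_i)_{i\le n}$, where $X_i\sim P$ and $g(x)=\mathbb E[Y\mid X=x]$, and an independent unlabelled sample $(X_j^*)_{j\le m}$ from $Q$. The covariates lie in $\mathbb R^d$. Matching replaces each missing label by the average label of the $k$ closest source points. Under good overlap its variance is of order $m^{-1}+n^{-1}$, so its bias decides whether it reaches the parametric rate.

The bias is at most of the order of the distance to the neighbours. It is smaller when the displacements towards the neighbours cancel on average. Abadie and Imbens (2006) obtained the order $n^{-2/d}$ for smooth designs and targets supported away from the boundary. Viel, Truquet and Yamane (2025) replaced this separation by a geometric condition, keeping a Lipschitz source density.

Viel (2026) allows unbounded supports and a real-valued intrinsic dimension $s=d_P$. Theorem 5 of that paper gives the order $(k/n)^{1/s}$. Its Theorem 6 improves this up to $(k/n)^{2/s}$, under a local symmetry condition (A4) and a boundary condition (A5). The largest dimension with a parametric rate then moves from two to four.

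All these conditions are sufficient ones. The obstructions known to us concern smooth designs, where the bias saturates at second order; see Viel, Truquet and Yamane (2025), and Jin (2026) for matching without replacement. Local polynomial matching needs no regularity of the source density (Holzmann and Meister, 2024). We ask what plain matching needs from the source.

Under the volume conditions of Section II, our contributions are as follows.

1. In non-integer dimension, the first-order bound is exact for every norm and all small $k/n$.
2. For the Euclidean norm and fixed $k$, any polynomial gain forces the source to be rectifiable. We also find the critical power of $\ln n$ for unrectifiable sources.
3. For the Euclidean norm, on compact supports of dimension $s\ge2$, we give a necessary and sufficient condition for each order strictly between one and two. It is necessary as soon as the rate holds for a single fixed $k$. In full dimension it also covers order two.

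The geometric arguments have antecedents. Theorem 1 adapts the touching-ball argument of Marstrand (1964). Theorem 2 is a fairly direct transfer of the rigidity of symmetric measures (Mattila and Preiss, 1995). Mayboroda and Volberg (2009) and Villa (2019) characterised rectifiability through centres of mass of balls, and Preiss, Tolsa and Toro (2009) derived smoothness of a support from Hölder control of ball masses. Those works use prescribed radii. Here the radii are random and depend on $P$, only an $L^1$ average is controlled, and Theorem 1 has information at a single scale. The proof of Theorem 3 uses variants of the coefficients of Jones (1990) and Tolsa (2009), a Lipschitz approximation in the spirit of Allard (1972), and the semiconcavity of the squared distance to a measure (Chazal, Cohen-Steiner and Mérigot, 2011).

Section II states the lower bounds and Section III the characterisation. Section IV gives examples and Section V concludes. Proofs are in Section VI, with auxiliary lemmas in the Appendix.

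## II. Lower bounds on a general support

### A. Notation

Neighbours and closed balls $B(z,r)$ are defined by a norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. For $1\le k<n$, let $I_k(z)$ index the $k$ nearest source points to $z$, and let $\hat\tau_{k+1}(z)$ be the distance to the next one. For a fixed censoring radius $r_0>0$, the matching estimator of Viel (2026) is
$$\hat e=\frac1m\sum_{j=1}^m\hat g(X_j^*),\qquad \hat g(z)=\mathbf 1(\hat\tau_{k+1}(z)\le r_0)\,\frac1k\sum_{i\in I_k(z)}Y_i .$$

We use two conditions.

**(D1)** There are $s>0$, $C_0\ge1$ and a compact set $K$ with $P(K)>0$ such that
$$C_0^{-1}r^s\le P(B(z,r))\le C_0r^s\qquad(z\in K,\ 0<r\le r_0).$$
For $P$-almost all $z\in K$ there are no ties: $P$ charges no sphere centred at $z$.

**(D2)** The norm is Euclidean, and (D1) holds with $K=\operatorname{supp}P$.

Condition (D1) allows unbounded supports. If the volume bounds hold with constants depending on $z$, they are uniform on compact sets of mass arbitrarily close to one. For $s=d$, (D2) is the usual strong density assumption.

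Let $\mathcal Q$ be the set of probability measures $Q\le2P(\cdot\mid K)$. Let $\mathcal G$ be the set of $C^2$ functions whose derivatives of orders $0,1,2$ are bounded by one. We study
$$\mathcal B_{n,k}=\sup_{Q\in\mathcal Q,\ g\in\mathcal G}|\mathbb E\hat e-e|,$$
which does not depend on $m$. These targets have bounded importance and avoid the tails of $P$, so poor transferability plays no part in our lower bounds. By Jensen's inequality, the lower bounds also apply to the root mean square of the conditional bias studied by Viel.

For a linear subspace $V$, we write $\pi_V$ for the orthogonal projection and $\lambda_V$ for the Lebesgue measure on $V$. A measure is *flat* if it equals $p\lambda_V$ with $p>0$ and $\dim V=s$. The restriction $P|_K$ is *rectifiable* if $s$ is an integer and $P|_K$ is carried by countably many Lipschitz images of $\mathbb R^s$.

### B. Non-integer dimensions

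**Theorem 1 (Exact first-order bias).** *Suppose that (D1) holds with $s\notin\mathbb N$, for an arbitrary norm. There are $c,C>0$ such that, whenever $1\le k\le cn$,*
$$c\,(k/n)^{1/s}\le\mathcal B_{n,k}\le C\,(k/n)^{1/s}.$$

Thus no replacement for (A4) and (A5), however it restricts the source, can give a faster rate uniformly over $\mathcal Q$ in non-integer dimension. The lower bound is attained by functions that are linear near $K$, so more smoothness of $g$ does not help.

### C. Unrectifiable sources

**Theorem 2 (Logarithmic barrier).** *Suppose that (D1) holds for the Euclidean norm and that $P|_K$ is not rectifiable. For every fixed $k$,*
$$\sum_{n>k}n^{1/s-1}\mathcal B_{n,k}=\infty .$$
*Moreover, for every $\varepsilon>0$ there is a single pair $(Q,g)\in\mathcal Q\times\mathcal G$ with*
$$\limsup_{n\to\infty}\,n^{1/s}(\ln n)^{1+\varepsilon}\,|\mathbb E\hat e-e|=\infty .$$

Proposition 2 below shows that $\varepsilon$ cannot be zero.

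## III. Characterisation of the faster rates

### A. Rates for the bias

Suppose that (D2) holds and that $s$ is an integer. We measure the distance from $P$ to a uniform measure on a nearly flat graph by
$$\gamma(z,r)=\inf\ r^{-s}\left\{|P-p\,\Gamma_\#\lambda_V|(B(z,r))+p\int_{V\cap B(0,r)}\Big(|D\varphi|+\frac{|\varphi|}r\Big)d\lambda_V\right\}.$$
The infimum is over $p\ge0$, subspaces $V$ of dimension $s$, and Lipschitz maps $\varphi:V\to V^\perp$. Here $\Gamma(y)=z+y+\varphi(y)$, the measure $\Gamma_\#\lambda_V$ is the image of $\lambda_V$, and the first term is a total variation. The function $\gamma$ is bounded and upper semicontinuous in $z$. The *modulus of flatness* of $P$ is
$$\omega(r)=\int\gamma(z,r)\,dP(z).$$

**Theorem 3 (Necessary and sufficient condition).** *Suppose that (D2) holds with $s\ge2$, and let $0<\alpha<1$. The following are equivalent.*

1. *For some fixed $k$, $\mathcal B_{n,k}=O(n^{-(1+\alpha)/s})$.*
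2. *The dimension $s$ is an integer and $\omega(r)=O(r^\alpha)$ as $r\to0$.*
3. *There is $C$ such that $\mathcal B_{n,k}\le C(k/n)^{(1+\alpha)/s}$ for all $1\le k<n$.*

*For $\alpha=1$, statement 2 still implies statement 3, and the three statements are equivalent if $s=d$.*

No manifold structure is assumed. It is the rate of the estimator, even with $k=1$, that forces $P$ to be close to a Lipschitz graph in most balls. Statement 1 is impossible for $\alpha>1$, by Lemma 1.

### B. The parametric rate

For fixed $k$, we say that matching has the *parametric rate* if $\mathbb E(\hat e-e)^2\le C(m^{-1}+n^{-1})$, uniformly over $m\ge1$, $n>k$, $Q\in\mathcal Q$, $g\in\mathcal G$ and label distributions with conditional variance at most one.

**Corollary 1 (Mean-squared error).** *Suppose that (D2) holds and fix $k$. The parametric rate holds as follows.*

| Dimension | Parametric rate |
|---|---|
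| $s\le2$ | always |
| $s>2$ and $s\notin\{3,4\}$ | never |
| $s=3$ | if and only if $\omega(r)=O(r^{1/2})$ |
| $s=d=4$ | if and only if the density of $P$, extended by zero, belongs to $BV(\mathbb R^4)$ |
| $s=4<d$ | if $\omega(r)=O(r)$, and only if $\omega(r)=O(r^\alpha)$ for all $\alpha<1$ |

## IV. Conditions on the source distribution

### A. Distributions with a density

**Proposition 1 (Full dimension).** *Suppose that (D2) holds with $s=d$, and let $f_P$ be the density of $P$, extended by zero. For $0<\alpha\le1$,*
$$\omega(r)=O(r^\alpha)\quad\Longleftrightarrow\quad\|f_P(\cdot+v)-f_P\|_{L^1(\mathbb R^d)}=O(|v|^\alpha).$$

One condition therefore replaces both the regularity of the density and that of the boundary. For $\alpha=1$ it is the classical characterisation of bounded variation. In particular, when $d\ge2$, a uniform source satisfying (D2) has second-order bias exactly when its support has finite perimeter.

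### B. Distributions on a manifold

Let $P$ satisfy (D2) and have a positive $C^{0,\alpha}$ density on a compact $C^{1,\alpha}$ submanifold. Taking the tangent space for $V$ gives $\gamma(z,r)\le Cr^\alpha$. Since $\gamma$ is bounded, the estimate $\omega(r)=O(r^\alpha)$ also tolerates edges, crossings and jumps between uniformly regular pieces, provided that their $r$-neighbourhood has mass $O(r^\alpha)$.

**Note.** Condition (A4) of Viel (2026) compares $P(z+\cdot)$ and $P(z-\cdot)$ in total variation. For the uniform law on a sphere these measures are mutually singular. Then (A4) holds only with $\delta(z)=0$, and (A5) fails for $\gamma_{\rm bias}>1/d_P$ unless $\nabla g=0$ $Q$-almost everywhere. Theorem 6 of that paper therefore gives no improvement in its spherical example. Theorem 3 above gives the expected second-order bias.

### C. An unrectifiable example

**Proposition 2 (Logarithmic gain).** *For every integer $s\ge2$, there is an unrectifiable $P$ on $\mathbb R^{s+1}$ satisfying (D2) such that*
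$$\mathcal B_{n,k}\le C\,\frac{(k/n)^{1/s}}{\ln(n/k)}\qquad(1\le k\le n/2).$$

## V. Conclusion

Under two-sided volume bounds, the cancellation behind the faster rates of matching is a regularity property of the source, and Theorem 3 identifies that property. We have not settled the endpoint $\alpha=1$ when $s<d$, which leaves the gap in the last row of Corollary 1. Our lower bounds concern the matching estimator and are not minimax bounds.

## VI. Proofs

We set $\tau=(k/n)^{1/s}$ and enlarge $C_0$ so that the upper bound in (D1) holds for all radii. The blow-ups of $P$ are $P_{z,r}(E)=r^{-s}P(z+rE)$.

For $z\in K$ without ties, put
$$F_z(t)=P(B(z,t)),\qquad m_z(t)=\int_{B(z,t)}(x-z)\,dP(x).$$
Define $\Theta_z$ by $\Theta_z(F_z(t))=m_z(t)$ for $t\le r_0$, and $\Theta_z(u)=0$ for $u>F_z(r_0)$.

The variable $U=F_z(\hat\tau_{k+1}(z))$ has the $\mathrm{Beta}(k+1,n-k)$ law. Given $\hat\tau_{k+1}(z)$, the unordered neighbours form an i.i.d. sample from $P$ conditioned on the corresponding ball. Hence $\mathbb E\hat g(z)=\int g\kappa_z\,dP$, where
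$$\kappa_z(x)=\mathbb E\big[U^{-1}\mathbf 1\big(F_z(\|x-z\|)<U\le F_z(r_0)\big)\big].$$
The *drift* and its average size are
$$b_{n,k}(z)=\int(x-z)\kappa_z(x)\,dP(x)=\mathbb E\frac{\Theta_z(U)}U,\qquad\mathcal D_{n,k}=\int_K|b_{n,k}|\,dP.\tag{1}$$
Lemma 1 shows that $\mathcal B_{n,k}\asymp\mathcal D_{n,k}+\tau^2$ for small $k/n$.

For fixed $k$ we also average over a Poisson sample size. With $l=r^{-s}$, set
$$a(z,r)=\frac1r\Big|\sum_{n>k}e^{-l}\frac{l^n}{n!}b_{n,k}(z)\Big|=\frac{l^{k+1}}{r\,k!}\Big|\int_0^\infty\Theta_z(u)u^{k-1}e^{-lu}du\Big|,\qquad A(z,r)=\int_0^ra(z,t)\frac{dt}t.\tag{2}$$

Finally, let $M(z,r)=\sup_{t\le r}|m_z(t)|$. Since the law of $U$ does not depend on $z$, (1) and the lower volume bound give
$$\mathcal D_{n,k}\le\mathbb E\Big[U^{-1}\int_KM\big(z,(C_0U)^{1/s}\big)\,dP(z)\Big].\tag{3}$$

### A. Proof of Theorem 1

The upper bound is in Lemma 1. For the lower bound, suppose that $\tau_j\to0$ and $\mathcal D_{n_j,k_j}/\tau_j\to0$ along some sequence. We show that $s$ is an integer.

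Let $c_1,C_1$ be the constants in (13). Let $\mathcal M$ be the class of non-zero Radon measures $\mu$ with the following properties at every $y\in\operatorname{supp}\mu$.

- (a) We have $\mu(B(y,t))\le C_0t^s$ for all $t$, and $\mu(B(y,t))\ge t^s/C_0$ for $t<c_1$.
- (b) There is a Borel function $\kappa$ with $\int(x-y)\kappa(x)\,d\mu(x)=0$ and
$$c_1\mathbf 1(\|x-y\|<c_1)\le\kappa(x)\le C_1(1+\|x-y\|)^{-s-3}.$$

Property (b) passes to limits. Indeed, let $\mu_j\to\mu$ vaguely and $y_j\to y$, with $\mu_j(B(y_j,t))\le C_0t^s$. Suppose that $\kappa_j$ obeys the bounds of (b) at $y_j$ and that $\int(x-y_j)\kappa_j\,d\mu_j\to0$. The measures $\kappa_j\mu_j$ have bounded masses and second moments. A subsequence therefore converges weakly, together with its first moments, to a measure $\kappa\mu$ as in (b). In particular, $\mathcal M$ is stable under translations and non-zero vague limits.

*The class $\mathcal M$ is not empty.* By Markov's inequality, there are sets $K_j\subset K$ of points without ties such that $P(K\setminus K_j)\to0$ and $\sup_{K_j}|b_{n_j,k_j}|/\tau_j\to0$. Let $K^t$ be the closed $t$-neighbourhood of $K$. For fixed $R$, Fubini's theorem and the compactness of $K$ give
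$$\int_KP(B(z,R\tau_j)\setminus K_j)\,dP(z)\le C_0(2R\tau_j)^sP(K^{R\tau_j}\setminus K_j)=o(\tau_j^s).$$
Letting $R$ grow slowly, we find $z_j\in K$ to which Lemma 2 applies with $r_j=\tau_j$. By (13), the resulting limit belongs to $\mathcal M$.

*Dimension reduction.* Choose $\mu\in\mathcal M$ whose support has an affine hull $W$ of minimal dimension $q$. The upper bound in (a), at small radii, gives $q\ge s$. Suppose that $q>s$.

By (a), a $1$-separated subset of $\operatorname{supp}\mu\cap B(0,R)$ has $O(R^s)$ points. Hence there are $y_j\in W$ whose Euclidean distances $T_j$ to the support tend to infinity. Let $z_j$ be a point of the support nearest to $y_j$, and let $v_j=(y_j-z_j)/T_j$. On the support,
$$\langle x-z_j,v_j\rangle\le|x-z_j|^2/(2T_j).$$
Along a subsequence, $v_j\to v$ and $\mu(z_j+\cdot)\to\mu'\in\mathcal M$. The support of $\mu'$ contains $0$ and lies in $\{x\in W_0:\langle x,v\rangle\le0\}$, where $W_0$ is the direction of $W$ and $v\in W_0$ is a unit vector.

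At any $y\in\operatorname{supp}\mu'\cap v^\perp$, property (b) forces $\kappa\mu'$ to be carried by $v^\perp$. So $\mu'|_{v^\perp}$ satisfies (b) at $y$. It also agrees with $\mu'$ on the open ball of radius $c_1$ about $y$, so it satisfies (a). Thus $\mu'|_{v^\perp}\in\mathcal M$, which contradicts the minimality of $q$. Hence $s=q$. ∎

### B. Proof of Theorem 2

We use the Marstrand–Mattila criterion (Mattila, 1995, Theorem 16.7). For an integer $s$, let a Radon measure have positive and finite lower and upper $s$-densities almost everywhere. Then it is rectifiable if and only if, at almost every point, all its tangent measures are flat.

Suppose that $\sum_nn^{1/s-1}\mathcal D_{n,k}<\infty$. By (2),
$$\int_KA(z,1)\,dP(z)\le\frac1s\sum_{n>k}\frac{\Gamma(n+1/s)}{n!}\,\mathcal D_{n,k}<\infty .$$
So $A(z,r)\to0$ almost everywhere on $K$. By Egorov's theorem, the convergence is uniform on compact sets $K'$ of points without ties, with $P(K\setminus K')$ arbitrarily small. At a $P$-density point $z$ of $K'$, Lemma 3 shows that $s$ is an integer and that every limit of $P_{z,r}$ as $r\to0$ is flat. The tangent measures of $P|_K$ at $z$ are multiples of these limits, so $P|_K$ is rectifiable. With Lemma 1, this proves the first assertion.

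It follows that $n^{1/s}(\ln n)^{1+\varepsilon}b_{n,k}$ has a coordinate, say the $i$th, that is unbounded in $L^1(P|_K)$. By the uniform boundedness principle, its integrals against some bounded function are unbounded. Every bounded function is a linear combination of two densities of elements of $\mathcal Q$, so the same holds for some $Q\in\mathcal Q$. Take $g(x)=cx_i$ on $K^{r_0}$. The proof of Lemma 1 shows that its pointwise bias is $c\,b_{n,k}(z)_i+O(\tau^3)$. ∎

### C. Proof of Theorem 3: sufficiency

Statement 3 clearly implies statement 1. We prove that 2 implies 3 for $0<\alpha\le1$.

Fix $t\le r$ and a competitor $(p,V,\varphi)$ in the definition of $\gamma(z,r)$. Put $D_t=V\cap B(0,t)$ and $E=\{y\in D_t:|y+\varphi(y)|>t\}$. Since $\int_{D_t}y\,dy=0$,
$$|m_z(t)|\le r\,|P-p\Gamma_\#\lambda_V|(B(z,r))+p\int_{D_r}|\varphi|+p\,t\,\lambda_V(E).$$
On $E$ we have $|\varphi(y)|>t-|y|$. Therefore $\lambda_V(E\cap D_{t/2})\le(2/t)\int_{D_t}|\varphi|$. On the ray with unit direction $v$, the set $E\setminus D_{t/2}$ has length at most
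$$\sup_{t/2\le u\le t}|\varphi(uv)|\le\int_{t/2}^t\big(|D\varphi|+2|\varphi|/t\big)(uv)\,du .$$
Polar coordinates now give $t\lambda_V(E)\le C\int_{D_r}(r|D\varphi|+|\varphi|)$. Hence $M(z,r)\le Cr^{s+1}\gamma(z,r)$.

As $\omega$ is bounded, $\omega(r)\le Cr^\alpha$ for all $r$. By (3), $\mathcal D_{n,k}\le C\,\mathbb EU^{(1+\alpha)/s}\le C\tau^{1+\alpha}$. Lemma 1 concludes for small $k/n$, and otherwise we use $\mathcal B_{n,k}\le2$. ∎

### D. Proof of Theorem 3: necessity

Assume statement 1, with either $\alpha<1$, or $\alpha=1$ and $s=d$. By Theorem 1, $s$ is an integer. We first use the normal part of the drift to control the support (Steps 1–3). We then use the fact that the drift is a gradient to control the density (Steps 4–5).

**Preliminaries.** Call $N(z,r)\ge0$ *negligible* if $\int N(z,r)\,dP(z)=O(r^\alpha)$ as $r\to0$. Negligibility is preserved by finite sums, by multiplying $r$ by a constant, and by the operations
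$$\sum_{j\ge0}N(z,2^{-j}r),\qquad r^{-s}\int_{B(z,r)}N(x,r)\,dP(x).$$
By Lemma 1 and (2), $a$ and $A$ are negligible. Below, $N$ denotes negligible functions that may depend on the auxiliary parameters but not on test functions. Constants $C$ depend on these parameters only when a subscript says so.

We add to $P$ the Lebesgue measure of an $s$-dimensional half-plane at distance greater than $r_0$ from $K$, and now let $P_{z,r}$ denote the blow-ups of the sum. They satisfy two-sided volume bounds at all radii, and their vague limits as $r\to0$ are unchanged. Put
$$\psi(u)=\frac1k\,\mathbb P(\mathrm{Poisson}(u)<k),\qquad\text{so that}\quad\int_0^\infty\psi=1,\quad-\psi'(u)=\frac{u^{k-1}e^{-u}}{k!}.$$
Integrating by parts in (2) gives, up to an error $O(e^{-cr^{-s}})$,
$$a(z,r)=\Big|\int x\,\psi\big(P_{z,r}(B(0,|x|))\big)\,dP_{z,r}(x)\Big|.\tag{4}$$
The right-hand side is thus negligible, and it is what $a$ denotes in Steps 2 and 4.

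Let $w(x)=(1+|x|)^{-s-3}$. For a Lipschitz function $f$ on $\mathbb R^d$ or on a subspace, let $\|f\|_w$ be the least $L$ with $|f|\le L(1+|x|)w$ and $|\nabla f|\le Lw$. Let $\|\cdot\|_*$ be the dual norm. Under our volume bounds, convergence in this norm is equivalent to vague convergence. With $V$ ranging over subspaces of dimension $s$, define
$$\xi(z,r)=\min_{V,\ p\ge0}\|P_{z,r}-p\lambda_V\|_*,\qquad\beta(z,r)=\min_V\int\operatorname{dist}(x,V)\,w(x)\,dP_{z,r}(x).$$
Both are bounded and continuous in $z$, and $\beta\le C\xi$. Let $V_{z,r}$ attain $\beta(z,r)$.

Any two such subspaces satisfy
$$\|\pi_V-\pi_{V'}\|\le C\int_{B(0,1)}\big(\operatorname{dist}(x,V)+\operatorname{dist}(x,V')\big)\,dP_{z,r}(x).\tag{5}$$
To see this, call the left-hand side $\theta$, and choose unit vectors $u\in V^\perp$ and $v\in V'$ with $\pi_{V'}u=\theta v$. Then
$$\theta\operatorname{dist}(x,V'\cap v^\perp)\le\operatorname{dist}(x,V)+2\operatorname{dist}(x,V').$$
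Within the unit ball, the $t$-neighbourhood of an $(s-1)$-plane has mass at most $Ct$. Hence the integral of the left-hand side is at least $c\theta$, which proves (5).

Fix a smooth radial $\phi\ge0$, supported in $B(0,1/32)$, with $\phi(0)>0$ and $\int\phi\,d\lambda_V=1$. Put $p(z,r)=\int\phi\,dP_{z,r}\asymp1$. Testing against $\phi$ and $2^s\phi(2\,\cdot)$, and using (5), we get
$$\|P_{z,r}-p(z,r)\lambda_{V_{z,r}}\|_*+|p(z,r)-p(z,r/2)|\le C\xi(z,r).\tag{6}$$

In Steps 2–5 we use coordinates in which $z=0$ and $r=1$. We write
$$\mu=P_{z,r},\quad V=V_{z,r},\quad\pi=\pi_V,\quad x^\perp=x-\pi x,\quad F_x(t)=\mu(B(x,t)),\quad\Delta=\mu-p\lambda_V .$$
Here $p,\xi,\beta$ are evaluated at $(z,r)$, while $\xi(x,t)$ stands for $\xi(z+rx,rt)$, and similarly for the other quantities. Let $v_s$ be the volume of the unit ball of $\mathbb R^s$. By (6), the volume bounds and compactness, we have:

**(F)** As $\xi\to0$, the sets $\operatorname{supp}\mu$ and $V$ approach each other uniformly on bounded sets. Moreover $F_x(t)-pv_st^s\to0$, uniformly for bounded $t$ and $x\in(\operatorname{supp}\mu\cup V)\cap B(0,1)$.

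**Step 1. For every $\varepsilon>0$, $\mathbf 1(\xi>\varepsilon)$ is negligible.**

There is an integer $j$ such that $\xi(z,r)\le\varepsilon$ whenever
$$r\le j^{-2}\qquad\text{and}\qquad r^{-s}\int_{B(z,jr)}A(x,jr)\,dP(x)\le j^{-2}.$$
Otherwise, counterexamples $(z_j,r_j)$ would contradict Lemma 3, applied with $K_j=\{x:A(x,jr_j)\le1/j\}$. The claim follows from Markov's inequality.

**Step 2. The function $\beta$ is negligible.**

If $s=d$ then $\beta=0$, so we may assume $\alpha<1$. Fix $\sigma\in(0,1)$, and define
$$J(x)=\int y^\perp\,\psi(pv_s|y-x|^s)\,d\mu(y).$$
Since $s\ge2$, this kernel is $C^2$ with exponentially decaying derivatives. Thus $|DJ|+|D^2J|\le C\beta$ on $B(0,1)$.

Let $x\in\operatorname{supp}\mu\cap B(0,1)$ have no ties. The kernel $\psi(F_x(|y-x|))$ has $\mu$-integral one. If $\xi$ is small enough in terms of $\sigma$, it differs from the kernel of $J$ by at most $\sigma^2w(y)$, by (F) and exponential decay. Hence (4) gives
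$$|x^\perp-J(x)|\le\sigma^2\beta+a(x,1).$$
Apply this also at $x=0$, and expand $J$. The linear map $Tx=x^\perp-DJ(0)x$ then satisfies
$$|Tx|\le C(\sigma^2+|x|^2)\beta+a(x,1)+a(0,1)$$
for $\mu$-almost all $|x|\le1$. Everywhere, $|Tx|\le|x^\perp|+C\beta|x|$.

For small $\xi$ we have $\|DJ(0)\|\le1/2$. Then $T$ maps $V^\perp$ onto itself, its kernel has dimension $s$, and $\operatorname{dist}(x,\ker T)\le2|Tx|$. Treating $|x|\le1$ and $|x|>1$ separately, we find
$$\beta(z,\sigma r)\le2\sigma^{-s-1}\int|Tx|\,w(x/\sigma)\,d\mu(x)\le C\sigma\beta(z,r)+N .$$
By Step 1, the resulting inequality holds without the restriction on $\xi$, after enlarging $N$. Choose $\sigma$ with $C\sigma\le\sigma^\alpha/4$, integrate in $z$ and apply Lemma 4.

**Step 3. Approximation by a Lipschitz graph.**

The function $S(z,r)=\sum_{j\ge0}\beta(z,2^{-j}r)$ is negligible. Applying (5) at consecutive scales gives, for $x\in\operatorname{supp}\mu\cap B(0,1)$ and $j\ge0$,
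$$\|\pi_{V_{x,2^{-j}}}-\pi\|\le C\vartheta(x),\qquad\vartheta(x):=S(x,1)+\beta+|x^\perp|.\tag{7}$$

Let $G_r$ be the compact set of $z\in K$ such that $S(z,r)\le\varepsilon$ and $\xi(z,2^{-j}r)\le\varepsilon$ for all $j\ge0$. The small parameter $\varepsilon$ will be chosen last. The indicator of $K\setminus G_r$ is negligible, and $\gamma,\xi$ are bounded, so we assume from now on that $z\in G_r$.

Let $G$ be the rescaled copy of $G_r\cap B(z,r/4)$, and let $D=V\cap B(0,1/32)$. Both $\mu(B(0,1/4)\setminus G)$ and $\int_G\vartheta\,d\mu$ are negligible.

For small $\varepsilon$, (F) and (7) give the following for all $x\in G$ and $t\le1$. Each point of $B(x,t)$ that lies in one of the sets $\operatorname{supp}\mu$ and $x+V$ is within $t/100$ of the other. In particular, by Kirszbraun's theorem, $G$ lies on the graph of a $1$-Lipschitz map $\varphi:V\to V^\perp$ with $\varphi(0)=0$. Write $\Gamma(y)=y+\varphi(y)$.

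We next bound the measure of $D\setminus\pi G$. For $y$ in this set, choose $x\in G$ minimising $t=|y-\pi x|$. Then $0<t\le1/32$ and $|x|\le1/8$. Some $x'\in\operatorname{supp}\mu$ is within $t/100$ of $y+x^\perp$. The ball $B(x',t/4)$ has mass at least $ct^s$, projects into $B(y,t/2)$, and lies in $B(0,1/4)\setminus G$. Vitali's covering lemma gives
$$\lambda_V(D\setminus\pi G)\le C\mu(B(0,1/4)\setminus G).$$

The volume bounds make $\mu$ comparable to the $s$-dimensional Hausdorff measure on its support. As $\pi$ is bi-Lipschitz on $G$, we have $\pi_\#(\mu|_G)=\rho\lambda_V$ with $\rho\asymp1$ on $\pi G$. Consequently, for bounded $\chi\ge0$ on $D$,
$$\int_D\chi\,d\lambda_V\le C\int_{G\cap\pi^{-1}D}\chi(\pi x)\,d\mu(x)+N\sup\chi.\tag{8}$$
In particular, $\int_D|\varphi|$ is negligible.

For almost every $y\in\pi G$, the map $\varphi$ is differentiable at $y$, $y$ is a Lebesgue point of $\rho$, and $x=\Gamma(y)$ is a $\mu$-density point of $G$. The blow-ups of $\mu$ at $x$ then converge to the image of $\rho(y)\lambda_V$ under $D\Gamma(y)$. By (5), $V_{x,2^{-j}}$ converges to the graph of $D\varphi(y)$. Also, $p(x,2^{-j})$ converges to $\rho(y)+O(|D\varphi(y)|)$. Finally, (6) gives $|p(x,1)-p|\le C(\xi+|x^\perp|)$. Using (6) and (7) again,
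$$|D\varphi(y)|\le C\vartheta(x),\qquad|\rho(y)-p|\le C\Big(\vartheta(x)+\xi+\sum_{j\ge0}\xi(x,2^{-j})\Big).$$
Taking $(p,V,\varphi)$ as a competitor, and applying (8), we obtain
$$\gamma(z,r/32)\le C\xi+C\int_G\sum_{j\ge0}\xi(x,2^{-j})\,d\mu(x)+N.\tag{9}$$
It therefore remains to show that $\xi$ is negligible.

**Step 4. Smooth test functions.**

Every test function satisfies
$$\Big|\int f\,d\Delta\Big|\le C\,\|f|_V\|_w\,\xi+C\,\|f\|_w\,\beta.\tag{10}$$
Indeed, $f_1(x)=f(\pi x)\big(1-|x^\perp|/(1+|\pi x|)\big)_+$ has norm at most $C\|f|_V\|_w$. The difference $f-f_1$ vanishes on $V$, so it is bounded by $C\|f\|_w|x^\perp|w(x)$.

Let $\eta>0$. We claim that, for small enough $\varepsilon$, every $C^2$ function $f$ supported in $B(0,1/32)$ satisfies
$$\Big|\int f\,d\Delta\Big|\le\|f\|_{C^2}\,(\eta\,\xi+N).\tag{11}$$
Since $\int\phi\,d\Delta=0$, we may subtract a multiple of $\phi$ and assume that $\int f\,d\lambda_V=0$ and $\|f\|_{C^2}\le1$.

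Fix $\theta\in(0,1)$ and consider a Poisson process of intensity $\theta^{-s}\mu$. Let $\Pi(x)$ be half the expected mean squared distance from $x$ to its $k$ nearest points. With $\Psi(u)=\int_u^\infty\psi$,
$$\Pi(x)=\int_0^\infty\Psi(\theta^{-s}F_x(t))\,t\,dt .$$
This function is $C$-Lipschitz on $B(0,1)$.

Let $b(x)$ be the expected mean displacement from $x$ to these $k$ points. At points of $G$ without ties, Mecke's formula and (4) give $|b(x)|=\theta a(x,\theta)$. Using the neighbours of $x$ as competitors at $x'$ yields
$$\Pi(x')\le\Pi(x)-\langle b(x),x'-x\rangle+\tfrac12|x'-x|^2.$$
Hence $|\nabla(\Pi\circ\Gamma)(y)|\le2a(\Gamma(y),\theta)$ for almost every $y\in\pi G$. Poincaré's inequality on $D$ and (8) now give
$$\Big|\int_Df\,\Pi\,d\lambda_V\Big|\le C\int_D\big(|\varphi|+|\nabla(\Pi\circ\Gamma)|\big)\,d\lambda_V\le N.$$

For $y\in D$ we have $F_y(t)=pv_st^s+\Delta(B(y,t))$. Expanding $\Psi$ to first order,
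$$\Pi(y)=\Pi_0-\int H(x-y)\,d\Delta(x)+R(y),\qquad H(x)=\theta^{-s}\int_{|x|}^\infty\psi(\theta^{-s}pv_st^s)\,t\,dt,$$
where $\Pi_0$ does not depend on $y$. By (F) and the exponential decay of $\psi$,
$$|R(y)|\le o(1)\int_0^\infty|\Delta(B(y,t))|\,(1+t)^{-s-3}dt\le o(1)\,\xi,$$
where $o(1)\to0$ uniformly as $\varepsilon\to0$ with $\theta$ fixed. The last inequality follows from (6), because the integral is the pairing of $\Delta$ with
$$x\mapsto\int_{|x-y|}^\infty\operatorname{sgn}\Delta(B(y,t))\,(1+t)^{-s-3}dt,$$
a function of bounded norm.

Set $\tilde f(x)=\int f(y)H(x-y)\,d\lambda_V(y)\big/\int H\,d\lambda_V$. The preceding estimates give $|\int\tilde f\,d\Delta|\le C_\theta\,o(1)\,\xi+N$.

On $V$, the normalised kernel $H$ is an approximate identity of width $\theta$ with exponential tails. So $\|(\tilde f-f)|_V\|_w\le C\theta$, while $\|\tilde f-f\|_w\le C_\theta$. By (10),
$$\Big|\int f\,d\Delta\Big|\le\big(C\theta+C_\theta\,o(1)\big)\xi+N.$$
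Choosing $\theta$ and then $\varepsilon$ proves (11).

**Step 5. Lipschitz test functions.**

Let $f$ be $1$-Lipschitz and supported in $B(0,1/64)$, and let $\delta\le2^{-8}$ be dyadic. Mollifying at scale $\delta$, write $f=f_1+\delta f_2$, where
$$\|f_1\|_{C^2}\le C/\delta,\qquad|f_2|\le C,\qquad|\nabla f_2|\le C/\delta .$$
Inequality (11) applies to $f_1$.

For $y\in V$, put
$$\phi_y=\delta^{-s}\phi\Big(\frac{\cdot-y}\delta\Big),\qquad c_y=\int f_2\phi_y\,d\lambda_V,\qquad h_y=(f_2-c_y)\phi_y .$$
The function $f_2\int\phi_y\,d\lambda_V(y)$ agrees with $f_2$ on $V$. By (10),
$$\int f_2\,d\Delta=\int_D\Big(c_y\int\phi_y\,d\Delta+\int h_y\,d\mu\Big)d\lambda_V(y)+O(C_\delta\beta),$$
where we used $\int h_y\,d\lambda_V=0$. Only $|y|\le3/128$ contribute, and for these (11) applies to $\phi_y$.

We always have $|\int h_y\,d\mu|\le C$. Suppose that $y=\pi x$ with $x\in G$. For small $\varepsilon$ we have $|x^\perp|\le\delta$, so $v\mapsto\delta^sh_y(x+\delta v)$ has bounded norm. Applying (6) at $(x,\delta)$, then (7) and $\int h_y\,d\lambda_V=0$, we get
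$$\Big|\int h_y\,d\mu\Big|\le C\xi(x,\delta)+C_\delta\vartheta(x).$$
With (8), this proves
$$\Big|\int f\,d\Delta\Big|\le C\delta\int_G\xi(x,\delta)\,d\mu(x)+C_\delta\,\eta\,\xi+N.\tag{12}$$

Finally, let $\|f\|_w\le1$ and $\sigma\in(0,1)$. Split $\sigma^{-s}f(\cdot/\sigma)$ with a fixed cutoff equal to one on $B(0,1/128)$ and supported in $B(0,1/64)$. The outer part has norm at most $C\sigma^2$, and the inner part is $C_\sigma$-Lipschitz. By (6) and (12),
$$\xi(z,\sigma r)\le(C\sigma^2+C_{\sigma,\delta}\,\eta)\,\xi(z,r)+C_\sigma\,\delta\,r^{-s}\int_{B(z,r)}\xi(x,\delta r)\,dP(x)+N .$$
Integrate in $z$, and choose $\sigma$, $\delta$, $\eta$ and $\varepsilon$ in this order. The function $u(r)=\int\xi(z,r)\,dP(z)$ then satisfies
$$u(\sigma r)\le\tfrac\sigma4\big(u(r)+u(\delta r)\big)+O(r^\alpha).$$
By Lemma 4, $\xi$ is negligible, and (9) gives $\omega(r)=O(r^\alpha)$. The restriction $\alpha<1$ was used only in Step 2. ∎

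### E. Proof of Corollary 1

We first bound the variance. We have $\mathbb E[\hat g(z)^2\mid X_1,\dots,X_n]\le2$, so sampling the targets contributes at most $2/m$.

Let $t(z)$ be the minimum of $r_0$ and the distance from $z$ to its $(k+1)$th neighbour among $X_2,\dots,X_n$. Let $E=\{z\in K:|X_1-z|\le t(z)\}$. Replacing $(X_1,Y_1)$ by an independent copy changes $\hat g$, within $K$, only on $E$ and on its analogue for the copy. By the Efron–Stein and Minkowski inequalities,
$$\operatorname{Var}\int\hat g\,dQ\le Cn\,\mathbb E[Q(E)^2].$$
Ordering pairs of points of $E$ by their distance to $X_1$ gives $Q(E)^2\le2\int_EQ(B(z,2t(z)))\,dQ(z)$. Integrating first in $X_1$,
$$\mathbb E[Q(E)^2]\le C\int\mathbb E[t(z)^{2s}]\,dQ(z)\le Cn^{-2}.$$
So the parametric rate is equivalent to $\mathcal B_{n,k}=O(n^{-1/2})$. Lemma 1 settles $s\le2$ and $s>4$, and Theorem 1 settles non-integer $s>2$. For $s=3$ and $s=4$, apply Theorem 3 and Proposition 1, noting that $n^{-1/2}$ corresponds to $\alpha=1/2$ and $\alpha=1$ respectively. ∎

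### F. Proof of Proposition 1

When $s=d$, we have $\gamma(z,r)=\inf_pr^{-d}\int_{B(z,r)}|f_P-p|$, and $f_P$ is bounded. The choice $p=f_P(z)$ gives $\omega(r)\le C\sup_{|v|\le r}\|f_P(\cdot+v)-f_P\|_1$.

Conversely, let $|v|\le r\le r_0$. If $f_P(x+v)\ne f_P(x)$, then $x$ is within $r$ of $K$, and so $P(B(x,2r))\ge r^d/C_0$. By Fubini's theorem,
$$\|f_P(\cdot+v)-f_P\|_1\le C_0r^{-d}\int\!\!\int_{B(z,2r)}|f_P(x+v)-f_P(x)|\,dx\,dP(z)\le C\omega(3r).\qquad∎$$

### G. Proof of Proposition 2

For $j\ge3$, put $\varepsilon_j=1/(j\ln j)$, and lay consecutive arcs $J_j$ of length $\varepsilon_j$ around the circle $[0,1)$. As $\sum\varepsilon_j=\infty$, every point belongs to infinitely many arcs. Let $\chi_j$ be the indicator of the second and fourth quarters of those $4$-adic intervals of length $4^{1-j}$ that meet $J_j$. Define
$$\varphi(x)=\sum_{j\ge3}4^{-j}\chi_j(x_1),\qquad x\in[0,1)^s,$$
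and let $P$ be the law of $(X,\varphi(X))$ for uniform $X$.

The oscillation of $\varphi$ on a $4$-adic cube of side $4^{-j}$ is at most $4^{-j}/3$, which gives the volume bounds. There are no ties, because a line parallel to the second axis meets a sphere at most twice.

Suppose that $x_1\in J_j$. Over the cube of side $4^{1-j}$ containing $x$, the graph consists of four consecutive slabs. Up to translation, their heights alternate between $4^{-j}[0,1/3]$ and $4^{-j}[1,4/3]$. Blow-ups along these scales have no flat limit, so $P$ is not rectifiable.

Let $4^{-j-1}<r\le4^{-j}$. The points within $r$ of the boundary of the unit cube, or of a jump of some $\chi_i$ with $i\le j$, have measure at most
$$Cr\Big(1+\sum_{i\le j}4^i\varepsilon_i\Big)\le C\varepsilon_j .$$
The set $Z$ on which $\chi_i(x_1)=1$ for some $j<i\le j+\lceil\ln j\rceil$ has measure at most $C/j$.

Let $x$ lie outside both sets and put $z=(x,\varphi(x))$. For $x'\in B(x,r)\setminus Z$ we have $|\varphi(x')-\varphi(x)|\le Cr/j$. Comparison with the horizontal disc centred at $z$ gives
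$$M(z,r)\le Cr^{s+1}/j+Cr\operatorname{Leb}(Z\cap B(x,r)).$$
Thus $\int M(z,r)\,dP(z)\le Cr^{s+1}/j$. By (3),
$$\mathcal D_{n,k}\le C\,\mathbb E\frac{U^{1/s}}{1+\ln(1/U)}\le\frac{C\tau}{\ln(n/k)},$$
where the expectation is split at $U=(k/n)^{1/2}$. Lemma 1 concludes. ∎

## Appendix

**Lemma 1 (Bias and drift).** *Suppose that (D1) holds and that $k/n$ is small enough. For $z\in K$ without ties,*
$$c_1\mathbf 1(\|x-z\|<c_1\tau)\le\tau^s\kappa_z(x)\le C_1(1+\|x-z\|/\tau)^{-s-3}.\tag{13}$$
*Moreover, $\mathcal D_{n,k}\le C\tau$ and $\mathcal B_{n,k}\asymp\mathcal D_{n,k}+\tau^2$. No constant depends on $n$ or $k$.*

*Proof.* We have $\mathbb EU^{-1}=\tau^{-s}$, $\mathbb EU\le2\tau^s$, and $\mathbb EU^q\le C_q\tau^{sq}$ for $q>0$. Hence $\mathbb P(\tau^s/4\le U\le8\tau^s)\ge1/2$, which gives the lower bound in (13).

The kernel vanishes outside $B(z,r_0)$. Inside, it is at most $\min\{\mathbb EU^{-1},F_z(\|x-z\|)^{-q}\,\mathbb EU^{q-1}\}$ with $q=1+3/s$, which gives the upper bound. It follows that
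$$|b_{n,k}(z)|\le C\tau,\qquad\int|x-z|^2\kappa_z\,dP\asymp\tau^2,\qquad1-\int\kappa_z\,dP=\mathbb P(U>F_z(r_0))\le C\tau^3 .$$
Taylor's formula now gives $\mathcal B_{n,k}\le C(\mathcal D_{n,k}+\tau^2)$.

Write $P_K=P(\cdot\mid K)$. For bounded $f$, put $v=(\operatorname{sgn}f-\int\operatorname{sgn}f\,dP_K)/2$. The measures $P_K$ and $(1\pm v)P_K$ belong to $\mathcal Q$, whence
$$\int|f|\,dP_K\le3\sup_{Q\in\mathcal Q}\Big|\int f\,dQ\Big| .$$
The class $\mathcal G$ contains functions equal to $cx_i$ and to $c|x|^2$ on the $r_0$-neighbourhood of $K$. Up to $O(\tau^3)$, their pointwise biases are
$$c\,b_{n,k}(z)_i\qquad\text{and}\qquad2c\langle z,b_{n,k}(z)\rangle+c\int|x-z|^2\kappa_z\,dP .$$
Therefore $\mathcal D_{n,k}\le C(\mathcal B_{n,k}+\tau^3)$ and $\tau^2\le C(\mathcal B_{n,k}+\mathcal D_{n,k}+\tau^3)$. For small $\tau$, these give the lower bound. ∎

**Lemma 2 (Blow-ups).** *Suppose that (D1) holds. Let $z_j\in K$, $r_j\to0$ and $K_j\subset K$ satisfy $P(B(z_j,Rr_j)\setminus K_j)=o(r_j^s)$ for every $R$. Along a subsequence, $P_{z_j,r_j}$ converges vaguely to a measure $\mu$ whose support contains $0$. Every $y\in\operatorname{supp}\mu$ is a limit of points $(x_j-z_j)/r_j$ with $x_j\in K_j$, and satisfies $C_0^{-1}t^s\le\mu(B(y,t))\le C_0t^s$ for all $t>0$.*

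*Proof.* The volume bounds at $z_j$ give compactness and $0\in\operatorname{supp}\mu$. An open ball about $y\in\operatorname{supp}\mu$ has $P_{z_j,r_j}$-mass bounded away from zero for large $j$, so it eventually meets $(K_j-z_j)/r_j$. The volume bounds at $x_j$ then pass to the limit. ∎

**Lemma 3 (Flat limits).** *In Lemma 2, suppose also that the norm is Euclidean, that $k$ is fixed, that the points of $K_j$ have no ties, and that $\sup_{K_j}A(\cdot,Rr_j)\to0$ for every $R$. Then $s$ is an integer and $\mu$ is flat.*

*Proof.* Fix $y\in\operatorname{supp}\mu$ and the corresponding points $x_j$. The functions $\Theta_j(u)=r_j^{-s-1}\Theta_{x_j}(r_j^su)$ are bounded by $Cu^{1+1/s}$ and are eventually equi-Lipschitz on each bounded interval. By (2) and Fatou's lemma, any subsequential limit $\Theta$ satisfies
$$\int_0^\infty\Theta(u)u^{k-1}e^{-lu}du=0$$
for almost every $l>0$. Uniqueness of the Laplace transform gives $\Theta=0$. Hence $r_j^{-s-1}m_{x_j}(tr_j)\to0$ for every $t$, and
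$$\int_{B(y,t)}(x-y)\,d\mu(x)=0.\tag{14}$$
This holds first when the boundary sphere is $\mu$-null, and then for all $t$ by right-continuity. Thus $\mu$ is symmetric in the sense of Mattila and Preiss (1995). For completeness, we prove that it is flat.

Let $\phi$ be a smooth non-negative radial cutoff equal to one near $0$. Put $\Phi(x)=\phi(x)x$ and $M_y(R)=\int\phi((x-y)/R)\,d\mu(x)$. By (14),
$$\int\Phi((x-y)/R)\,d\mu(x)=0\qquad(y\in\operatorname{supp}\mu,\ R>0).\tag{15}$$
Subtracting the identity at $y=0$ gives $\int D\Phi(x/R)\,y\,d\mu(x)=O(R^{s-1})$ as $R\to\infty$. Let $W$ be the span of the support and $q=\dim W$. Taking the trace on $W$,
$$qM_0(R)-RM_0'(R)=O(R^{s-1}).$$
Since $M_0(R)\asymp R^s$, this forces $q=s$. In particular, $\mu\le C\lambda_W$.

Suppose that some $y\in W$ is outside the support, and let $z$ be a nearest point of the support. Then $\langle x-z,y-z\rangle\le|x-z|^2/2$ on the support, and (14) gives
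$$\int_{B(z,t)}|\langle x-z,y-z\rangle|\,d\mu(x)\le Ct^{s+2}.$$
The lower volume bound and $\mu\le C\lambda_W$ make this integral at least $c|y-z|t^{s+1}$, a contradiction as $t\to0$. So $\operatorname{supp}\mu=W$.

Taking the divergence of (15) in $y\in W$ shows that $R^{-s}M_y(R)$ does not depend on $R$. Letting $R\to\infty$ shows that it does not depend on $y$. Letting $R\to0$ identifies $\mu$ as a multiple of $\lambda_W$. ∎

**Lemma 4 (Recursion).** *Let $\alpha>0$ and $\sigma,\delta\in(0,1)$. If $u\ge0$ is bounded on $(0,r_1]$ and*
$$u(\sigma r)\le\tfrac14\sigma^\alpha\big(u(r)+u(\delta r)\big)+Cr^\alpha\qquad(0<r\le r_1),$$
*then $u(r)=O(r^\alpha)$.*

*Proof.* For $\eta>0$, the quantity $L_\eta=\sup_{r\le r_1}u(r)/(r^\alpha+\eta)$ is finite. The hypothesis on $(0,\sigma r_1]$ and the boundedness of $u$ on $(\sigma r_1,r_1]$ give $L_\eta\le L_\eta/2+C'$, with $C'$ independent of $\eta$. Let $\eta\to0$. ∎
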